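\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{operation}[theorem]{Operation}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\KL}{KL}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{Minimum-weight Spanning Tree Construction in Polynomially Many Rounds
Takes $\Theta(n\log n)$ Messages on the Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many messages are needed to construct a
\textit{minimum spanning tree (MST)} in the Congested Clique model, when nodes
know each other's IDs (the KT1 assumption) and each node has to learn its
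incident tree edges. For randomized algorithms that run in polynomially many
rounds, the answer is $\Theta(n\log n)$. The previous bounds in this setting were
$\Omega(n)$, due to Hegeman et al.~(PODC 2015), and $O(n\log^2 n/\log\log n)$, due
to King, Kutten and Thorup (PODC 2015). The lower bound allows shared randomness,
constant error probability, and arbitrary computation on IDs and weights. The
matching algorithm runs in $O(\log^2 n)$ rounds and succeeds with high probability.

The lower bound rests on a decoding theorem for a random graph in which the edges
across certain cuts are all heavier than hidden thresholds. If an algorithm is
correct and sends few messages, then with constant probability the transcripts of
just two random vertices, one from each side of such a cut, narrow its threshold
down to $\mathrm{polylog}(n)$ candidates. For linear sketches this follows by
counting dimensions. The main technical contribution is a proof for arbitrary
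algorithms, in which the information retained by a random walk takes the place of
dimension.
\end{abstract}

\section{Introduction}
In the \textit{Congested Clique} model, $n$ nodes compute in synchronous rounds,
and in each round every node may send a separate $O(\log n)$-bit message to every
other node. The input is a weighted graph on the same nodes, each of which
initially knows its incident edges. An algorithm in this model is measured by its
number of rounds and by its total number of messages. This paper is about the
second measure. We show that the randomized message complexity of the
\textit{minimum spanning tree (MST)} problem is $\Theta(n\log n)$, provided that the
number of rounds is polynomial in $n$.

The round complexity of the problem is settled. Lotker et al.~\cite{lotker} gave an
$O(\log\log n)$-round algorithm. Pemmaraju and Sardeshmukh~\cite{ps14} and Hegeman
et al.~\cite{hegeman} reduced this to $O(\log\log\log n)$, Ghaffari and
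Parter~\cite{gp} to $O(\log^* n)$, and Jurdzi\'nski and Nowicki~\cite{jn} to $O(1)$.
Nowicki~\cite{nowicki} obtained $O(1)$ rounds deterministically. Messages already
mattered in~\cite{ps14}, where a connectivity algorithm had to use few enough of them
for many copies to run in parallel. Hegeman et al.~\cite{hegeman} proved that
$\Omega(n^2)$ messages are needed if nodes do not know their neighbors' IDs. For the
KT1 model, in which they do, they proved a lower bound of $\Omega(n)$ and an upper
bound of $O(n\,\mathrm{polylog}\,n)$. The KT1 algorithm of King, Kutten and
Thorup~\cite{kkt15} uses $O(n\log^2n/\log\log n)$ messages on any network. Trade-offs
between rounds and messages appear in~\cite{ps16} for the clique and, most recently,
in~\cite{ikm} for general networks. The lower bounds that go beyond $\Omega(n)$
restrict the algorithm. They assume comparison-based algorithms or a very large ID
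space~\cite{agpv}, a single round~\cite{ny,robinson}, or a few passes over a dynamic
stream~\cite{akz}. To our knowledge, no superlinear message lower bound was known for
general polynomial-round MST algorithms in KT1, on any network.

The main step towards our lower bound is to show that every MST algorithm implicitly
assigns \textit{labels} to the vertices. We build a graph from a binary hierarchy of
clusters, with a secret weight threshold at each node of the hierarchy. The
transcripts of two vertices turn out to nearly determine the threshold at their least
common ancestor. Labels with this property need $\Omega(\log^2 n)$ bits, which is
$\Omega(\log n)$ messages per vertex. This last step is an entropy version of the
counting argument for labeling schemes of Gavoille et al.~\cite{gppr} and Katz et
al.~\cite{kkkp}, which Korman and Kutten~\cite{kk} applied to MST proof labels. In a
proof labeling scheme, the endpoints of an edge check it by comparing their labels.
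An algorithm that sends nothing on most edges makes no such comparison, so we have to
prove that two transcripts carry the information anyway.

\subsection{Main Results}
We prove the following two results in the KT1 Congested Clique.
\begin{itemize}
\item Every randomized MST algorithm that stops within $r$ rounds and succeeds with
probability at least $2/3$ sends, on some input,
$\Omega(n\log^2 n/\log(nr))-n$ messages in expectation
(Theorem~\ref{thm:lower}). This is $\Omega(n\log n)$ when $r$ is polynomial in $n$.
\item There is a randomized algorithm that sends $O(n\log n)$ messages, runs in
$O(\log^2 n)$ rounds, and computes an MST with probability at least $1-1/n$
(Theorem~\ref{thm:upper}).
\end{itemize}
Some limit on $r$ is necessary. With exponentially many rounds, a node can convey its
whole input by the timing of one message, and $O(n)$ messages suffice. Since a clique
is a particular network, the lower bound also applies to the KT1 $\mathcal{CONGEST}$
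model. The algorithm, in contrast, uses the clique. The lower bound uses the weights
and says nothing about unweighted spanning forests.

\subsection{Weight Thresholds in the Congested Clique Model}
\paragraph{Searching for a lightest outgoing edge.}
Message-efficient MST algorithms rely on cancellation~\cite{agm,kkt15}. Each vertex of
a set $C$ adds up hash values of its edges that are lighter than a threshold. In the
sum over $C$ the internal edges cancel, so the result shows whether a light edge
leaves $C$. A vertex may need to send only a few bits for this test, but it has to be
told the threshold. An MST algorithm meets $\Theta(\log n)$ nested sets around a
vertex, each with its own $\Theta(\log n)$-bit threshold. Our lower bound says that
this cost cannot be avoided. Our algorithm says that nothing more is needed, because
most of the search for a threshold can be left to a small random sample of $C$.

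\paragraph{Lower bounds when edges are shared.}
Every edge is known to both of its endpoints, so the rest of the network knows the
entire input of any one vertex. This defeats a direct reduction from two-party
communication complexity. As in~\cite{ny,ako}, we hide the roles of the vertices behind
random names, and we use the fact that a small set of vertices communicates little in
total.

To see the new idea, suppose first that $u$ and $v$ each send a linear sketch of
dimension $b$. An edge $\{u,v\}$ of weight $y$ adds some vector $f(y)$ of dimension $2b$
to the two sketches. Suppose that the algorithm overlooks this edge for all $y>\theta$
but notices it for $y=\theta$. Then $f(\theta)$ lies outside the span of the vectors
$f(y)$ with $y>\theta$, and this can happen for only $2b$ values of $\theta$. A general
algorithm has no span. We replace it by a random walk on the inputs of $u$ and $v$,
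with one step per weight, and prove the following.
\begin{itemize}
\item The walk can be computed from two transcripts and from data independent of the
thresholds. Only a few of its steps change its distribution noticeably, and with
constant probability the step for the threshold is one of them. (See
Theorem~\ref{thm:decode} for the assumptions and the exact statement.)
\end{itemize}
Finding linear behavior in an arbitrary algorithm is in the spirit of Li, Nguyen and
Woodruff~\cite{lnw}, although we do not use their result.

\subsection{Preliminaries}
\paragraph{MST problem.}
The nodes have IDs $[n]=\{1,\dots,n\}$, and each node knows the ID at the other end of
each link. The input is a weighted clique with $O(\log n)$-bit weights. A missing edge
is represented by a large weight. At the end, every node outputs its incident edges in
a common MST. For the lower bound it is enough that each tree edge is output by one of
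its endpoints. Constants may depend on the constant in the message size, and $n$ is
assumed to be large.

\paragraph{Information and distance.}
Logarithms are to base $2$. We write $H$, $I$ and $\KL$ for entropy, mutual information
and relative entropy. \textit{Distance} means total variation distance. We use the
following standard facts.
\begin{enumerate}
\item[(F1)] The distance between $\mu$ and $\nu$ is at most $\sqrt{\KL(\mu\|\nu)}$.
\item[(F2)] If $\nu$ is a product distribution, then
$\sum_i\KL(\mu_i\|\nu_i)\le\KL(\mu\|\nu)$. In particular, if the $X_i$ are independent,
then $\sum_i I(X_i;Y)\le I(X_1,X_2,\dots;Y)$.
\item[(F3)] A prefix-free code satisfies Kraft's inequality $\sum 2^{-|\tau|}\le1$, and
the entropy of a random codeword is at most its expected length.
\item[(F4)] Let $z$ be a fair bit, and let the laws of $w$ given $z=0$ and given $z=1$ be
at distance $\Delta$. Then $\Delta^2/2\le I(z;w)\le\Delta$.
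\end{enumerate}
A uniform sample from an empty set is taken to be an arbitrary fixed element of the
ambient space.

\section{Threshold-Revealing Transcripts}
\label{sec:decode}
In this section we describe the hard inputs and prove the decoding theorem. Let
$N=2^L$ be the largest power of two with $N^{110}\le n$, so that $L=\Theta(\log n)$. Set
\[
\gamma=N^{-3},\qquad M=N^{16},\qquad P=N^{23},\qquad s=N^{50},\qquad
\Sigma=\{\bot\}\cup[LN].
\]
Each pair of vertices will have a \textit{value} in $\Sigma$, which is either a weight or
the symbol $\bot$ for ``no edge.'' Note that $|\Sigma|\le N^2$.

A binary string $p$ of length $L-\ell$, where $1\le\ell\le L$, has \textit{height} $\ell$
and \textit{weight range} $\{(\ell-1)N+1,\dots,\ell N\}$. A \textit{cube edge} is a pair
$e=\{p0\omega,p1\omega\}$ of strings of length $L$. It inherits the weight range of $p$,
which we denote by $I_e$. There are $LN/2$ cube edges.

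\begin{definition}[the distribution $\cD$]
The vertex set consists of $N$ disjoint \emph{clusters} $B_a$, $a\in\{0,1\}^L$, of $s$
vertices each. The following choices are made independently, except as stated.
\begin{enumerate}
\item Every vertex gets a uniformly random \emph{name} in $[n]$.
\item Every pair inside a cluster gets a uniformly random \emph{internal value} in
$\Sigma$.
\item Every string $p$ of length less than $L$ gets a \emph{threshold} $\theta_p$, uniform
in the lower half of its weight range. For $e=\{p0\omega,p1\omega\}$ we write
$\theta_e=\theta_p$.
\item Every cube edge $e=\{a,a'\}$ gets $2P-1$ \emph{slots}. A slot is a pair of vertices,
one in $B_a$ and one in $B_{a'}$. The slots of all cube edges are placed uniformly at
random, subject to being disjoint. A slot of $e$ has value $\bot$ with probability $1/2$,
and otherwise has a uniformly random value in $\{y\in I_e: y>\theta_e\}$.
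\end{enumerate}
All remaining pairs have value $\bot$.
\end{definition}

Throughout this section we fix a deterministic algorithm and a \textit{completion rule}.
The rule assigns to each set of $Ns$ IDs a weighted graph on the other $n-Ns$ nodes. If
the names are distinct, we place each vertex at the node with its name, fill in the
other nodes by the rule, give every missing edge the weight $LN+1$, and run the
algorithm.

\begin{definition}[view, transcript, consistency]
The \emph{view} of a vertex is the multiset of pairs (name, weight) of its neighbors,
where pairs of value $\bot$ do not count as neighbors. The \emph{transcript} $\tau_v$
records the name of $v$ and the round, direction, other endpoint and content of every
message that $v$ sends or receives. It is written in a prefix-free code. A view is
\emph{consistent} with $\tau_v$ if it is a legal input for a node with this name, and
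that node, on receiving the recorded incoming messages, sends exactly the recorded
outgoing messages. If two names coincide, every transcript is a special symbol with
which all views are consistent. We write $\Pi=(\tau_v)_v$.
\end{definition}

Induction on rounds gives the usual \textit{rectangle property}. Fix the names, and
suppose that $\Pi=\pi$ for some assignment of values. Then any assignment of values gives
$\Pi=\pi$ if and only if it makes every vertex consistent with $\pi$.

\begin{definition}[the experiments $\cP$, $\cP_\bot$ and $\cP_\theta$]
In experiment $\cP$, draw an input from $\cD$ and then make the following uniformly random
choices:
\begin{itemize}
\item a cube edge $e=\{a,a'\}$, whose threshold we call $\theta$;
\item a \emph{test slot} $\{u,v\}$ of $e$, with $u\in B_a$, whose value we call $y^*$;
\item a partition of the other slots of $e$ into \emph{pools} $J_1,J_2$ of size $P-1$;
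\item disjoint \emph{blocks} $U_1,U_2$, each consisting of $M$ vertices of $B_a$ and $M$
vertices of $B_{a'}$ that lie in no slot.
\end{itemize}
Experiment $\cP_\bot$ is $\cP$ conditioned on $y^*=\bot$. Experiment $\cP_\theta$ is
$\cP_\bot$ with $y^*$ changed to $\theta$ before the algorithm is run.
\end{definition}

The algorithm \textit{reports} an edge if one endpoint sends the other a specially marked
message that contains the true weight of the edge. The goal of this section is the
following theorem.

\begin{theorem}[decoding]\label{thm:decode}
Let $1\le b\le\log^2 n$. Suppose that
\begin{enumerate}
\item[(i)] $\E\sum_w|\tau_w|\le bNs$ under $\cD$, and
\item[(ii)] under $\cP_\theta$, the edge $\{u,v\}$ is reported with probability at least
$0.99$.
\end{enumerate}
Then there is a list of $O(b^3)$ weights that contains $\theta$ with probability at least
$0.6$ under $\cP_\bot$. The list is a function of $\tau_u$, $\tau_v$, the names, the internal
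values, and the choice of $e,u,v,U_1,U_2$.
\end{theorem}

We assume (i) and (ii) for the rest of the section. Given the input, the blocks are
uniformly random among at least half of the vertices of each of the two clusters. Under
$\cP_\bot$ the same is true of $u$ and $v$, given the graph and the other slots. Since $e$ is
uniform and $\cP(y^*=\bot)=1/2$, assumption (i) gives
\begin{equation}\label{eq:cost}
\E_{\cP}\sum_{w\in U_1\cup U_2}|\tau_w|=O(Mb),\qquad\qquad
\E_{\cP_\bot}\big(|\tau_u|+|\tau_v|\big)=O(b).
\end{equation}

Let $\Omega=\Sigma^{2M}$. For $i=1,2$, let $x_i\in\Omega$ list the internal values between
$\{u,v\}$ and $U_i$. For $y\in\Sigma$, let $R_y\subseteq\Omega^2$ be the set of choices for
$(x_1,x_2)$ that make both $u$ and $v$ consistent when the test slot has value $y$ and all
other values are unchanged. We write $R_y(x_1,\cdot)$ and $R_y(\cdot,x_2)$ for the
\textit{fibers} of $R_y$, and $\sigma$ for the family $(R_y)_y$ together with $e$. The list
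will be a function of $\sigma$ and $x_1$, and these are functions of the data allowed in the
theorem.

We first show that $u$ and $v$ can absorb an edge of any weight by changing either block.
Next we show that the rest of the network tolerates this change if the edge is heavier than
$\theta$. Finally we use these changes as the steps of a random walk.

\subsection{Absorbing One Edge}
\begin{lemma}\label{lem:absorb}
The following hold under $\cP_\bot$.
\begin{enumerate}
\item[(a)] $\E\log\big(|\Omega|^2/|R_\bot|\big)=O(b)$ and
$\E\log\big(|\Omega|/|R_\bot(\cdot,x_2)|\big)=O(b)$.
\item[(b)] With probability $1-O(\gamma)$, for all $y\in\Sigma$, each of the ratios
\[
\frac{|R_y|}{|R_\bot|},\qquad \frac{|R_y(x_1,\cdot)|}{|R_\bot(x_1,\cdot)|},\qquad
\frac{|R_y(\cdot,x_2)|}{|R_\bot(\cdot,x_2)|}
\]
lies in $[1-3\gamma,1+3\gamma]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each set in the statement is the product of a set for $u$ and a set for $v$. We treat $u$;
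the argument for $v$ is the same. Let $V_0$ be the set of vertices of $B_a$ that lie in no
slot. For $U\subseteq V_0$, let $A_U\subseteq\Sigma^U$ be the set of values between $u$ and $U$
that keep $u$ consistent. Suppose that $U$ is chosen independently of the names and values.
Given all other random choices, the values between $u$ and $U$ are uniform, and $\tau_u$
confines them to $A_U$. By (F3) and~\eqref{eq:cost},
\begin{equation}\label{eq:density}
\E\log\big(|\Sigma|^{|U|}/|A_U|\big)\le H(\tau_u)=O(b).
\end{equation}
This proves (a).

For (b), let $U$ be the intersection of $B_a$ with $U_1$, with $U_2$, or with $U_1\cup U_2$. It
is a uniformly random subset of $V_0$ of size $M$ or $2M$. For a name $\nu$, let $g(\nu,y)$ be
the number of elements of $\Sigma^U$ that make $u$ consistent after $(\nu,y)$ is added to its
view. Nothing is added if $y=\bot$. Call $\nu$ \textit{bad} if
$g(\nu,y)/g(\nu,\bot)\notin[1-\gamma,1+\gamma]$ for some $y$. It suffices to show that the name
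of $v$ is bad with probability $O(\gamma)$.

Choose $w$ uniformly from $V_0\setminus U$ and let $U^+=U\cup\{w\}$. Given $U^+$, the vertex $w$
is uniform in $U^+$. Let $\phi$ be the law of coordinate $w$ of a uniform element of $A_{U^+}$.
By~\eqref{eq:density} and (F2), the expected relative entropy of $\phi$ from the uniform
distribution on $\Sigma$ is $O(b/M)$. Let $Y$ be the set of non-neighbors of $u$ in
$V_0\setminus U$. If $w\in Y$ and $w$ has name $\nu$, then $\phi(y)$ is proportional to
$g(\nu,y)$. If moreover $\nu$ is bad, then $\phi$ is at distance more than $\gamma/(4|\Sigma|)$
from uniform. By (F1) and Markov's inequality,
\[
\Pr(w\in Y\text{ and the name of $w$ is bad})=O\big(b|\Sigma|^2/(\gamma^2M)\big).
\]
By Chernoff's bound, $|Y|\ge s/(2|\Sigma|)$ except with probability $O(\gamma)$. Hence a uniformly
random vertex of $Y$ has a bad name with probability
$O(b|\Sigma|^3/(\gamma^2M)+\gamma)=O(\gamma)$.

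It remains to compare this name with the name of $v$. Condition on $e$, on $U$, on all values,
on the positions of all slot vertices except $v$, and on all names outside $Y\cup B_{a'}$. The set
of bad names is now a function of $\tau_u$. The names in $Y\cup B_{a'}$ are still independent and
uniform. The position of $v$ does not affect the execution, and it is uniform over at least $s/2$
vertices of $B_{a'}$. By (F2) and (F1), if a vertex is chosen uniformly from $k$ vertices of
$Y\cup B_{a'}$, then the joint law of $\tau_u$ and its name is within $\sqrt{H(\tau_u)/k}$ of the
joint law of $\tau_u$ and a fresh uniform name. Here the entropy is taken under the
conditioning. Apply this once to a random vertex of $Y$ and once to $v$, and then average. The
two probabilities of having a bad name differ by $O(\sqrt{b|\Sigma|/s}+\gamma)=O(\gamma)$.
\end{proof}

\subsection{Hiding Heavy Edges}
The vertices in a block also see the values that we want to change. The next lemma bounds the
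effect of ignoring their transcripts.

\begin{lemma}\label{lem:ignore}
In $\cP$ or $\cP_\bot$, let $\Phi$ be a function of the random choices that determines the names
and a vertex set $W$. Let $Q$ be the law of the values given $\Phi$, conditioned on all vertices
outside $W$ being consistent with $\Pi$. Let $q$ be the $Q$-probability that the vertices of $W$
are consistent as well. Then $\E\log(1/q)\le\E\sum_{w\in W}|\tau_w|$.
\end{lemma}
\begin{proof}
Fix $\Phi$. For a possible value $\pi$ of $\Pi$, let $k(\pi)$ be the total length of the transcripts
of $W$, and let $\alpha(\pi)$ be the probability that all vertices outside $W$ are consistent with
$\pi$. By the rectangle property, $\Pr(\Pi=\pi)=\alpha(\pi)q(\pi)$. The input and the messages sent
by $W$ determine the behavior of all other nodes. So for each input and each choice of the
transcripts of $W$, at most one possible $\pi$ makes all other vertices consistent. Kraft's
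inequality gives $\sum_\pi\alpha(\pi)2^{-k(\pi)}\le1$, that is, $\E[2^{-k}/q]\le1$. The lemma follows
from Jensen's inequality.
\end{proof}

For a vertex set $U$, the \textit{$U$-variables} of a slot are its value and the internal values
between its endpoints and $U$. Their \textit{local law} is their prior distribution given $\theta$,
conditioned only on the two endpoints being consistent.

\begin{lemma}\label{lem:pool}
Let $(U,J)$ be $(U_1,J_1)$, $(U_2,J_2)$ or $(U_1\cup U_2,J_1)$. In $\cP$, condition on $\Pi$ and on all
random choices except the $U$-variables of the test slot and of the slots in $J$. The resulting law
of the $U$-variables of the test slot is at expected distance $O(\gamma)$ from their local law.
\end{lemma}
\begin{proof}
Let $J^+$ consist of $J$ and the test slot. Let $\Phi$ consist of the conditioned choices, except that
it does not say which of the $P$ slots in $J^+$ is the test slot. That choice is uniform, and
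independent of $\Phi$ and the values. Apply Lemma~\ref{lem:ignore} with $W=U$. Given $\Phi$, the slots
in $J^+$ have independent $U$-variables, and each vertex outside $U$ sees those of at most one slot.
Hence $Q$ is the product of the local laws. The true law given $\Phi$ and $\Pi$ is $Q$ conditioned on
an event of probability $q$, so its relative entropy from $Q$ is $\log(1/q)$. By~\eqref{eq:cost}, this
has expectation $O(Mb)$. By (F2) and (F1), the expected distance for a random slot of $J^+$ is
$O(\sqrt{Mb/P})=O(\gamma)$.
\end{proof}

\begin{definition}[environment]
The \emph{environment} $Z$ consists of $\Pi$ and all random choices except $y^*$, $x_1$, $x_2$, the
$U_1$-variables of the slots in $J_1$, and the $U_2$-variables of the slots in $J_2$.
\end{definition}
\noindent Note that $Z$ determines $\sigma$ and $\theta$.

\begin{lemma}\label{lem:heavy}
The law of $(Z,x_2,y^*,x_1)$ under $\cP$ is within $O(\gamma)$ of the following law: draw $(Z,x_2)$
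from $\cP_\bot$, draw $y^*$ from its prior given $\theta$, and draw $x_1$ uniformly from
$R_{y^*}(\cdot,x_2)$. The same holds with the roles of the two blocks exchanged.
\end{lemma}
\begin{proof}
Let $\cP'$ draw $(Z,x_2)$ from $\cP$ and then draw $(y^*,x_1)$ from the local law. By
Lemma~\ref{lem:pool}, $\cP'$ is within $O(\gamma)$ of $\cP$. The local law gives $y$ a probability
proportional to its prior times $|R_y(\cdot,x_2)|$, and then makes $x_1$ uniform in that fiber.

Let $S$ be the event that $|R_\bot(\cdot,x_2)|>0$ and the third ratio in Lemma~\ref{lem:absorb}(b) lies
in $[1-3\gamma,1+3\gamma]$ for all $y$. This event depends only on $(Z,x_2)$. On $S$, the local law of
$y^*$ is within $O(\gamma)$ of the prior. Therefore
\[
\cP(S)\big(\tfrac12+O(\gamma)\big)\ \ge\ \cP'(S,\ y^*=\bot)\ \ge\ \cP(S,\ y^*=\bot)-O(\gamma)\ \ge\
\tfrac12-O(\gamma),
\]
where the last step is Lemma~\ref{lem:absorb}(b). So $\cP(S)\ge1-O(\gamma)$. This proves the lemma
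with $(Z,x_2)$ drawn from $\cP$ in place of $\cP_\bot$. Conditioning that statement on $y^*=\bot$ shows
that the two laws of $(Z,x_2)$ are within $O(\gamma)$ of each other.
\end{proof}

\subsection{The Jump Counting Lemma}
\begin{operation}[the walk]
Given $\sigma$ and a starting state in $\Omega$, process the weights $y\in I_e$ in decreasing order.
From the current state $w$, \emph{step $y$} does the following with fresh randomness.
\begin{enumerate}
\item Draw $t$ uniformly from $R_\bot(w,\cdot)$.
\item Draw $w^0$ uniformly from $R_\bot(\cdot,t)$, and independently draw $w^1$ uniformly from
$R_y(\cdot,t)$.
\item Toss a fair bit $z_y$ and move to $w^{z_y}$.
\end{enumerate}
Let $\Delta_y$ be the distance between the laws of $w^0$ and $w^1$ in step $y$, given $\sigma$ and the
starting state.
\end{operation}

\begin{definition}[jump]
Let $\beta=Cb$, where $C$ is a large constant chosen in Lemma~\ref{lem:threshold}. A weight $y$ is a
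\emph{jump} if $\Delta_y\ge1/(4\beta)$ for the walk that starts at $x_1$.
\end{definition}

There are few jumps, because after the first draw the walk remembers only $O(b)$ bits about its
starting state, and each jump erases some of them.

\begin{lemma}[jump counting]\label{lem:count}
Under $\cP_\bot$, with probability at least $0.9$ there are $O(b^3)$ jumps.
\end{lemma}
\begin{proof}
Let $\lambda_y$ be the uniform distribution on $R_y$. Apply Lemma~\ref{lem:pool} with
$U=U_1\cup U_2$ and condition on $y^*=\bot$. It shows that the law of $(\sigma,x_1,x_2)$ under
$\cP_\bot$ changes by $O(\gamma)$ if we keep $\sigma$ and redraw $(x_1,x_2)$ from $\lambda_\bot$. We
work with this modified law.

By Lemma~\ref{lem:absorb}(b), with probability $1-O(\gamma)$ the first marginal of $\lambda_y$ gives
$x_1$ at least $1-O(\gamma)$ times the mass that the first marginal of $\lambda_\bot$ gives it. So these
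marginals are at expected distance $O(\gamma)$. The same is true of the second marginals. Hence one
step, with either value of its bit, moves the first marginal of $\lambda_\bot$ by an expected distance
$O(\gamma)$. Let $w_y$ be the state after step $y$. There are $N$ steps, so the laws of $w_y$ given
$(\sigma,z_y=0)$ and given $(\sigma,z_y=1)$ are at expected distance $O(N\gamma)$. By (F4),
\[
I(z_y;w_y\mid\sigma)=O(N\gamma).
\]
Here and below, $y$ is identified with its position in $I_e$.

Let $m_y=I(x_1;w_y\mid\sigma)$. Given $\sigma$, the pair $(w_y,z_y)$ depends on $x_1$ only through the
previous state. So for every step but the first,
\[
m_y+I(x_1;z_y\mid w_y,\sigma)=I(x_1;w_y,z_y\mid\sigma)\le m_{y+1}.
\]
In the first step, $(x_1,t)$ has law $\lambda_\bot$, and the left side is at most
\[
I(x_1;t\mid\sigma)\le\E\log\big(|\Omega|^2/|R_\bot|\big)=O(b).
\]
Summing over the steps gives $\sum_yI(x_1;z_y\mid w_y,\sigma)=O(b)$. Since $z_y$ is independent of
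$(\sigma,x_1)$, fact (F4) gives
\[
\tfrac12\E\Delta_y^2\ \le\ I(z_y;w_y\mid x_1,\sigma)\ =\ I(z_y;w_y\mid\sigma)+I(z_y;x_1\mid w_y,\sigma).
\]
Thus $\E\sum_y\Delta_y^2=O(b+N^2\gamma)=O(b)$. The expected number of jumps is $O(b\beta^2)$, and
Markov's inequality finishes the proof.
\end{proof}

\subsection{Jumps and the Threshold}
\begin{lemma}\label{lem:threshold}
Under $\cP_\bot$, with probability at least $3/4$ the threshold $\theta$ is a jump.
\end{lemma}
\begin{proof}
We construct from $Z$ a bounded function that distinguishes $w^0$ from $w^1$ in step $\theta$.

\medskip\noindent\textit{The steps before $\theta$.}
Condition on $(e,\theta)$, and let $\delta$ be the sum of the two distances in Lemma~\ref{lem:heavy}
under this conditioning, so that $\E\delta=O(\gamma)$. Every possible value of $y^*$ has prior
probability at least $1/(2N)$. So for $y=\bot$ and for every $y>\theta$ in $I_e$, the following hold up
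to distance $O(N\delta)$, given $y^*=y$.
\begin{itemize}
\item The pair $(Z,x_1)$ has its $\cP_\bot$-law, and $x_2$ is uniform in $R_y(x_1,\cdot)$.
\item The pair $(Z,x_2)$ has its $\cP_\bot$-law, and $x_1$ is uniform in $R_y(\cdot,x_2)$.
\end{itemize}
Suppose that $(Z,w)$ has the $\cP_\bot$-law of $(Z,x_1)$, as it does at the start of the walk. By the
first item with $y=\bot$, the pair $(Z,t)$ is within $O(N\delta)$ of the $\cP_\bot$-law of $(Z,x_2)$. By
the second item and then the first, in a step $y>\theta$ both $(Z,w^0)$ and $(Z,w^1)$ are within
$O(N\delta)$ of the $\cP_\bot$-law of $(Z,x_1)$. These errors add over at most $N$ steps. Averaging
over $(e,\theta)$, we get:
\begin{equation}\label{eq:stationary}
\text{in step $\theta$, the law of $(Z,t,w^0)$ is within $O(N^2\gamma)$ of the $\cP_\bot$-law of
$(Z,x_2,x_1)$.}
\end{equation}

\noindent\textit{The test function.}
For $x\in\Omega$, set $x_1=x$ and draw the $U_1$-variables of $J_1$ from their prior. Let $\eta(x)$ be
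the probability that the vertices of $U_1$ and the endpoints of the slots in $J_1$ are then all
consistent. These vertices see none of the other choices omitted from $Z$, so the function $\eta$ is
determined by $Z$. Let $\eta_\Omega$ be the average of $\eta$ over $\Omega$. Define
\[
\xi(x)=\ln\big(\eta(x)/\eta_\Omega\big),\qquad
\bar\xi(x)=\max\{-\beta,\min\{\beta,\xi(x)\}\},\qquad
\Lambda=\max\{0,\ 1-\bar\xi(w^0)+\bar\xi(w^1)\},
\]
where $w^0,w^1$ are taken from step $\theta$. We claim that $\E\Lambda\le1/8$.

The claim implies the lemma. By Markov's inequality, $\E[\Lambda\mid Z,x_1]\le1/2$ with probability
at least $3/4$. In that case the conditional means of $\bar\xi(w^0)$ and $\bar\xi(w^1)$ differ by at
least $1/2$. The walk depends on $(Z,x_1)$ only through $(\sigma,x_1)$, and $\bar\xi$ has range
$[-\beta,\beta]$. So $\Delta_\theta\ge1/(4\beta)$.

\medskip\noindent\textit{Proof of the claim.}
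We have $0\le\Lambda\le2\beta+1$ and $\beta N^2\gamma=o(1)$. By~\eqref{eq:stationary} we may therefore
take $t=x_2$ and $w^0=x_1$, at a cost of $o(1)$.

By the rectangle property, the law of $x_1$ given $(Z,x_2)$ under $\cP_\bot$ is proportional to $\eta$
on $R_\bot(\cdot,x_2)$. Also, if a value of $(Z,x_2)$ is possible under $\cP_\bot$, then the ratio of
its probabilities under $\cP_\theta$ and under $\cP_\bot$ is
\[
\rho=\sum_{x\in R_\theta(\cdot,x_2)}\eta(x)\ \Big/\sum_{x\in R_\bot(\cdot,x_2)}\eta(x).
\]
Indeed, $U_2$, the endpoints in $J_2$ and the remaining vertices contribute a factor that depends on
neither $x_1$ nor $y^*$. Under $\cP_\bot$ the edge $\{u,v\}$ is never reported with weight $\theta$.
So assumption (ii) gives $\E_{\cP_\bot}\rho\le0.01$.

Let $\bar\eta$ be the average of $\eta$ over $R_\bot(\cdot,x_2)$. Let $G$ be the event that
\[
\bar\eta/2\le\eta(x_1)\le2\bar\eta\qquad\text{and}\qquad
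|R_\theta(\cdot,x_2)|\ge|R_\bot(\cdot,x_2)|/2 .
\]
The density of $x_1$ with respect to the uniform distribution on its fiber is $\eta/\bar\eta$. By
Lemma~\ref{lem:heavy}, these two distributions are at expected distance $O(\gamma)$. Together with
Lemma~\ref{lem:absorb}(b), this gives $\Pr(G)=1-O(\gamma)$. Put $X=\eta(w^1)/\eta(x_1)$. On $G$ we have
$\E[X\mid Z,x_1,x_2]\le4\rho$, and hence $\E[X\mathbf 1_G]\le0.04$.

Next we bound $|\xi(x_1)|$. We have $\bar\eta/\eta_\Omega=q/g$, where
\[
q=\sum_{x\in R_\bot(\cdot,x_2)}\eta(x)\Big/\sum_{x\in\Omega}\eta(x),\qquad\qquad
g=|R_\bot(\cdot,x_2)|/|\Omega| .
\]
Lemma~\ref{lem:absorb}(a) gives $\E\log(1/g)=O(b)$. Apply Lemma~\ref{lem:ignore} in $\cP_\bot$ with
$W=\{u,v\}$, letting $\Phi$ be all random choices except $x_1$ and the $U_1$-variables of $J_1$.
With~\eqref{eq:cost} it gives $\E\log(1/q)=O(b)$. On $G$ we have
$|\xi(x_1)|\le1+\ln(1/q)+\ln(1/g)$. So for a large enough constant $C$,
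\[
\Pr\big(G\text{ and }|\xi(x_1)|>\beta-1\big)\le0.04 .
\]

If $|\xi(x_1)|\le\beta-1$, then $\Lambda\le\max\{0,1+\ln X\}\le X$. In every case,
$\Lambda\le1+\max\{0,\ln X\}\le1+X$. Therefore
\[
\E\Lambda\le0.04+0.04+O(\beta\gamma)+o(1)\le1/8.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decode}]
Take the list of jumps if it is within the size bound of Lemma~\ref{lem:count}, and the empty list
otherwise. By Lemmas~\ref{lem:count} and~\ref{lem:threshold}, it contains $\theta$ with probability at
least $0.75-0.1\ge0.6$.
\end{proof}

\section{Message Lower Bound via Threshold Decoding}
\label{sec:lower}
In this section we add up the information provided by Theorem~\ref{thm:decode} over all $L$ heights. A
threshold may be secret-shared between the two sides of its cut, so a single transcript need not reveal
anything about it. The following lemma deals with this. It is an entropy form of the arguments
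in~\cite{gppr,kkkp}; a similar calculation bounds share sizes in secret sharing on the
cube~\cite{csirmaz}.

\begin{lemma}\label{lem:labels}
Let $(T_a)_{a\in\{0,1\}^L}$ be any random variables, and let $\Xi$ be independent of the thresholds.
Then
\[
\sum_{e=\{a,a'\}}I(T_a,T_{a'};\theta_e\mid\Xi)\ \le\ \sum_aH(T_a),
\]
where the first sum is over all cube edges.
\end{lemma}
\begin{proof}
For a string $\omega$, let $T_{*\omega}$ be the tuple of all $T_a$ such that $a$ ends in $\omega$. Let
$\Theta_\ell$ be the thresholds of height $\ell$, and $\Theta_{>\ell}$ those of greater height. For
$0\le\ell\le L$, define
\[
\Psi_\ell=\sum_{\omega\in\{0,1\}^\ell}H(T_{*\omega}\mid\Xi,\Theta_{>\ell}).
\]
Let $\omega$ have length $\ell-1$. Then $T_{*\omega}=(T_{*0\omega},T_{*1\omega})$, and so
\[
H(T_{*\omega}\mid\Xi,\Theta_{>\ell-1})\le H(T_{*0\omega}\mid\Xi,\Theta_{>\ell})
+H(T_{*1\omega}\mid\Xi,\Theta_{>\ell})-I(T_{*\omega};\Theta_\ell\mid\Xi,\Theta_{>\ell}).
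\]
The thresholds are independent of each other and of $\Xi$. By (F2), the mutual information here is at
least $\sum_pI(T_{p0\omega},T_{p1\omega};\theta_p\mid\Xi)$, summed over all $p$ of height $\ell$. Summing
over $\omega$ and $\ell$, the left side of the lemma is at most $\Psi_L-\Psi_0\le\sum_aH(T_a)$.
\end{proof}

\begin{lemma}\label{lem:bits}
If a deterministic algorithm and a completion rule satisfy (i) and (ii) of Theorem~\ref{thm:decode} for
some $b\ge1$, then $b\ge L^2/6$.
\end{lemma}
\begin{proof}
We may assume that $b\le\log^2n$. Draw an input from $\cD$. Independently of it, choose in every cluster
$B_a$ a uniformly random vertex $u_a$ and two random disjoint sets of $M$ other vertices. Let $\Xi$
consist of these choices, the names and the internal values. Then $\Xi$ is independent of the
thresholds. Put $T_a=\tau_{u_a}$. By (i) and (F3), $\sum_aH(T_a)\le bN$.

A uniformly random cube edge $e=\{a,a'\}$ now gives vertices $u=u_a$, $v=u_{a'}$ and two blocks. We claim
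that their joint law with $e$, the named graph and the thresholds is within $o(1)$ of the same law under
$\cP_\bot$. First, conditioning on $y^*=\bot$ reweights the input by twice the fraction of slots of $e$
that have value $\bot$. This changes its law by $O(P^{-1/2})$. Second, given the graph, $\cP_\bot$ places
$u$, $v$ and the blocks uniformly among the vertices that have no edge leaving their cluster. Dropping
this restriction changes the law by $O(MLP/s)$.

So with probability at least $1/2$, the threshold $\theta_e$ lies in a list of size $O(b^3)$ computed from
$(e,\Xi,T_a,T_{a'})$. Given $(e,\Xi)$, it is uniform over $2^{L-1}$ values. Averaged over $e$, Fano's
inequality gives
\[
I(T_a,T_{a'};\theta_e\mid\Xi)\ \ge\ (L-1)/2-3\log b-O(1)\ \ge\ L/3 .
\]
There are $LN/2$ cube edges, so Lemma~\ref{lem:labels} gives $(LN/2)(L/3)\le bN$.
\end{proof}

It remains to obtain (i) and (ii) from an MST algorithm.

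\begin{lemma}\label{lem:reduce}
Suppose that a randomized algorithm stops within $r$ rounds and, on every input, sends at most $m$
messages in expectation and computes an MST with probability at least $2/3$. Then some deterministic
algorithm and completion rule satisfy (i) and (ii) with $b=O((1+m/n)\log(nr))$.
\end{lemma}
\begin{proof}
Run the algorithm six times. After each run, every node tells node $1$ how many incident edges it has
output. If the total is at most $2n$, node $1$ tells all nodes to report those edges. The new algorithm
takes $O(r)$ rounds and sends $O(m+n)$ messages in expectation. An edge that belongs to every MST is
reported with probability at least $1-3^{-6}$.

Use the following random completion rule. Order the remaining nodes at random, and place on them
$\lfloor n/(Ns)\rfloor-1$ independent graphs from $\cD$, ignoring the names of these graphs. Our own $Ns$
names are distinct with probability at least $1-(Ns)^2/n=1-o(1)$. Given this, all
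$\lfloor n/(Ns)\rfloor$ graphs are exchangeable. So under $\cD$, our vertices send and receive
$O((1+m/n)Ns)$ messages in expectation. A message takes $O(\log(nr))$ bits to record. This gives (i) in
expectation over the coins and the rule.

Now consider $\cP_\theta$, and let $e=\{p0\omega,p1\omega\}$. Let $S$ be the union of the clusters whose
index begins with $p0$. The edge $\{u,v\}$ leaves $S$ and has weight $\theta_p$. Every other edge leaving
$S$ is a slot with threshold $\theta_p$, a slot of greater height, or an edge of weight $LN+1$. All of
these are heavier than $\theta_p$. Hence $\{u,v\}$ belongs to every MST, and it goes unreported with
probability at most $3^{-6}+o(1)$.

By Markov's inequality, we can fix the coins and the rule so that the expected transcript length and this
failure probability are both at most three times their averages. Then (i) and (ii) hold.
\end{proof}

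\noindent Lemmas~\ref{lem:bits} and~\ref{lem:reduce} give $(1+m/n)\log(nr)=\Omega(\log^2n)$, which is the
result of this section.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds for all large $n$. Consider any algorithm in the
KT1 Congested Clique, possibly using shared randomness, that stops within $r$ rounds and computes an MST
of every input with probability at least $2/3$. On some input with weights in $[n]$, it sends at least
\[
\frac{c\,n\log^2n}{\log(nr)}-n
\]
messages in expectation. In particular, if $r=n^{O(1)}$, then it sends $\Omega(n\log n)$ messages in
expectation.
\end{theorem}

\section{Exact MST via Random Vertex-Sampling}
\label{sec:upper}
In this section we match the lower bound. We run Bor\r{u}vka's algorithm, and show that a fragment $C$ can
find its lightest outgoing edge with $O(|C|)$ messages in expectation. Weights are made distinct by
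appending the IDs of the endpoints. Each fragment has a \textit{leader} that knows its members. A
\textit{word} is $O(\log n)$ bits.

\subsection{Finding Some Light Outgoing Edge}
For a vertex set $A$ and a weight $t$, let $K(A,t)$ be the set of edges of weight less than $t$ between
$C\cap A$ and $A\setminus C$. Suppose that the leader and the vertices of $C\cap A$ can test membership in
$A$. In a \textit{sweep}, the leader exchanges $O(1)$ words with each vertex of $C\cap A$. The next lemma is
the \textsc{FindAny} procedure of King, Kutten and Thorup~\cite{kkt15}, applied to an induced subgraph. We
include a proof.

\begin{lemma}[King et al.~\cite{kkt15}]\label{lem:any}
With one sweep, the leader can decide whether $K(A,t)$ is empty, with error probability at most $n^{-4}$.
If it is not empty, the leader can find one of its edges with $O(1)$ sweeps in expectation.
\end{lemma}
\begin{proof}
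Number the edges by integers in $[n^2]$. Each vertex of $C\cap A$ lists its edges into $A$ of weight less
than $t$. An edge of $K=K(A,t)$ is on one list, and any other listed edge is on two.

For the test, the leader sends a random element $z$ of a prime field of size between $n^6$ and $2n^6$. Each
vertex returns the sum of $\pm z^i$ over the edges $i$ on its list, using the plus sign if it is the smaller
endpoint. The total is a polynomial in $z$ of degree at most $n^2$, which is nonzero exactly when
$K\ne\emptyset$.

To find an edge, the leader sends a pairwise independent hash function $f$ into $\{0,\dots,2^k-1\}$, where
$k=\lceil\log(2n^2)\rceil$. Let $K_j=\{i\in K:f(i)<2^j\}$. One sweep gives the parities of all the $|K_j|$. A
second gives the XOR of the edge numbers in the first $K_j$ of odd size. A third checks whether the result is
an edge of $K$. For some $j$, the mean $\mu$ of $|K_j|$ lies in $(1/4,1/2]$. By pairwise independence,
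$|K_j|=1$ with probability at least $\mu-\mu^2\ge3/16$. The sets $K_j$ are nested, so in that case the attempt
succeeds. Repeat until it does.
\end{proof}

\subsection{Finding the Lightest Outgoing Edge}
A search over weights would contact every vertex many times. Algorithm \textsc{FindMin} instead solves the
problem on larger and larger random induced subgraphs, so that most vertices take part only near the end.
Using the optimum of a sample to discard candidates follows Karger, Klein and Tarjan~\cite{kkt95} and
Chan~\cite{chan}. Since we sample vertices rather than edges, many candidate edges can survive. We show that
a few vertices cover them, and we dispose of all the edges at one vertex at once.

\begin{algorithm}[H]
\caption{\textsc{FindMin}}
\begin{algorithmic}[1]
\REQUIRE a fragment $C\ne V$
\ENSURE the lightest edge leaving $C$
\STATE Let $A_0=V$. For $j=1,2,\dots$, the leader draws an $8$-wise independent function
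$h_j:V\to\{0,1\}$, sets $A_j=\{w\in A_{j-1}:h_j(w)=0\}$, and sends $h_j$ to $C\cap A_j$. It stops at the
first $d$ with $C\cap A_d=\emptyset$.
\STATE $t\leftarrow\infty$
\FOR{$j=d-1,d-2,\dots,0$}
\WHILE{$K(A_j,t)\ne\emptyset$}
\STATE Find an edge $\{u,v\}\in K(A_j,t)$, with $u\in C$, and announce it to $C\cap A_j$.
\STATE Every $w\in C\cap A_j$ sends its ID to $u$ and the edge $\{w,v\}$, with its weight, to the leader.
\STATE Vertex $u$, which now knows $C\cap A_j$, sends the leader its lightest edge into $A_j\setminus C$.
\STATE The leader keeps the lightest edge just received and sets $t$ to its weight.
\ENDWHILE
\ENDFOR
\RETURN the last edge kept
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:min}
With error-free emptiness tests, \textsc{FindMin} returns the lightest edge leaving $C$. In expectation it
uses $O(|C|)$ messages and $O(\log n)$ rounds. All its messages stay inside $C$.
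\end{lemma}
\begin{proof}
Each $h_j$ takes $O(1)$ words to describe. A vertex of $C\cap A_j$ receives $h_1,\dots,h_j$, so it can test
membership in $A_j$. When level $j$ ends, $t$ is the least weight of an edge between $C\cap A_j$ and
$A_j\setminus C$, or $\infty$ if there is none. For $j=0$ this proves correctness.

Fix $A_j$. Scan the edges between $C\cap A_j$ and $A_j\setminus C$ in increasing order of weight, and greedily
form a matching $e_1,e_2,\dots$. Say that $e_i$ \textit{survives} if both of its endpoints are in $A_{j+1}$.
These events have probability $1/4$ and are $4$-wise independent. By the fourth moment bound, the probability
that none of the first $k$ edges survives is $O(1/k^2)$. Let $k_j$ be the number of matching edges before the
first survivor, or the size of the matching if there is no survivor. Then $\E[k_j\mid A_j]=O(1)$.

When level $j$ begins, $t$ is at most the weight of any survivor. So every edge of $K(A_j,t)$ touches one of
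the $2k_j$ endpoints of $e_1,\dots,e_{k_j}$. After an iteration that finds $\{u,v\}$, no edge of $K(A_j,t)$
touches $u$ or $v$. Hence the edges found at level $j$ are disjoint, and there are at most $2k_j$ iterations.

By Lemma~\ref{lem:any}, given $A_j$, level $j$ takes $O(1)$ rounds and $O(|C\cap A_j|)$ messages in
expectation. Finally, $\E|C\cap A_j|=2^{-j}|C|$, which also gives $\E d=O(\log n)$.
\end{proof}

\subsection{Merging the Fragments}
Start with singleton fragments and run $O(\log n)$ phases. In a phase, every fragment other than $V$ runs
\textsc{FindMin}. Its leader abandons the run before it exceeds $c'|C|$ messages or $c'\log n$ rounds. For a
large enough constant $c'$, Lemma~\ref{lem:min} and Markov's inequality show that each run finishes with
probability at least $1/2$. Different fragments use different links, so they run in parallel. The leaders send
the edges they found to node $1$. Node $1$ merges the fragments and tells each vertex its new leader, and each
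vertex then contacts that leader. The old leaders inform the endpoints of the new tree edges. A phase takes
$O(n)$ messages and $O(\log n)$ rounds.

Suppose first that the emptiness tests are error-free. Every edge found is then the lightest edge across a
cut, and so belongs to the MST. If there are $f>1$ fragments, a phase finds at least $f/4$ distinct edges in
expectation. So each phase multiplies the expectation of $f-1$ by at most $3/4$. After $O(\log n)$ phases, one
fragment remains with probability at least $1-n^{-2}$. There are $O(n\log n)$ emptiness tests in all, so the
real execution differs from the error-free one with probability $O(n^{-2})$. We have proved the following.

\begin{theorem}\label{thm:upper}
In the KT1 Congested Clique, there is an algorithm with private randomness that always stops within
$O(\log^2n)$ rounds, always sends $O(n\log n)$ messages, and computes an MST with probability at least $1-1/n$.
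At the end, every node knows its incident tree edges.
\end{theorem}

\begin{thebibliography}{99}
\small
\bibitem{agm} K.~J. Ahn, S.~Guha, and A.~McGregor. Analyzing graph structure via linear measurements.
\textit{SODA}, 2012.
\bibitem{ako} S.~Assadi, G.~Kol, and R.~Oshman. Lower bounds for distributed sketching of maximal matchings and
maximal independent sets. \textit{PODC}, 2020.
\bibitem{akz} S.~Assadi, G.~Kol, and Z.~Zhang. Optimal multi-pass lower bounds for MST in dynamic streams.
arXiv:2312.04674, 2023.
\bibitem{agpv} B.~Awerbuch, O.~Goldreich, D.~Peleg, and R.~Vainish. A trade-off between information and
communication in broadcast protocols. \textit{J. ACM}, 37(2), 1990.
\bibitem{chan} T.~M. Chan. Geometric applications of a randomized optimization technique.
\textit{Discrete Comput. Geom.}, 22(4), 1999.
\bibitem{csirmaz} L.~Csirmaz. Secret sharing on the $d$-dimensional cube. \textit{Des. Codes Cryptogr.}, 74(3),
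2015.
\bibitem{gppr} C.~Gavoille, D.~Peleg, S.~P\'erennes, and R.~Raz. Distance labeling in graphs.
\textit{J. Algorithms}, 53(1), 2004.
\bibitem{gp} M.~Ghaffari and M.~Parter. MST in log-star rounds of congested clique. \textit{PODC}, 2016.
\bibitem{hegeman} J.~W. Hegeman, G.~Pandurangan, S.~V. Pemmaraju, V.~B. Sardeshmukh, and M.~Scquizzato. Toward
optimal bounds in the congested clique: graph connectivity and MST. \textit{PODC}, 2015.
\bibitem{ikm} T.~Izumi, N.~Kitamura, and T.~Masuzawa. Beating quadratic time--message trade-off in distributed
minimum spanning tree construction. arXiv:2608.30299, 2026.
\bibitem{jn} T.~Jurdzi\'nski and K.~Nowicki. MST in $O(1)$ rounds of congested clique. \textit{SODA}, 2018.
\bibitem{kkt95} D.~R. Karger, P.~N. Klein, and R.~E. Tarjan. A randomized linear-time algorithm to find minimum
spanning trees. \textit{J. ACM}, 42(2), 1995.
\bibitem{kkkp} M.~Katz, N.~A. Katz, A.~Korman, and D.~Peleg. Labeling schemes for flow and connectivity.
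\textit{SIAM J. Comput.}, 34(1), 2004.
\bibitem{kkt15} V.~King, S.~Kutten, and M.~Thorup. Construction and impromptu repair of an MST in a distributed
network with $o(m)$ communication. \textit{PODC}, 2015.
\bibitem{kk} A.~Korman and S.~Kutten. Distributed verification of minimum spanning trees.
\textit{Distributed Computing}, 20(4), 2007.
\bibitem{lnw} Y.~Li, H.~L. Nguyen, and D.~P. Woodruff. Turnstile streaming algorithms might as well be linear
sketches. \textit{STOC}, 2014.
\bibitem{lotker} Z.~Lotker, B.~Patt-Shamir, E.~Pavlov, and D.~Peleg. Minimum-weight spanning tree construction in
$O(\log\log n)$ communication rounds. \textit{SIAM J. Comput.}, 35(1), 2005.
\bibitem{ny} J.~Nelson and H.~Yu. Optimal lower bounds for distributed and streaming spanning forest computation.
\textit{SODA}, 2019.
\bibitem{nowicki} K.~Nowicki. A deterministic algorithm for the MST problem in constant rounds of congested clique.
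\textit{STOC}, 2021.
\bibitem{ps14} S.~V. Pemmaraju and V.~B. Sardeshmukh. Minimum-weight spanning tree construction in
$O(\log\log\log n)$ rounds on the congested clique. arXiv:1412.2333, 2014.
\bibitem{ps16} S.~V. Pemmaraju and V.~B. Sardeshmukh. Super-fast MST algorithms in the congested clique using
$o(m)$ messages. arXiv:1610.03897, 2016.
\bibitem{robinson} P.~Robinson. What can we compute in a single round of the congested clique?
arXiv:2210.02638, 2022.
\end{thebibliography}
\end{document}
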